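# Linear Regression with Weak Exogeneity: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Mikusheva and Sølvsten (2023) on time series regressions with many regressors and feedback. The theorem describes the bias of a family of instrumental variables estimators that includes least squares, and shows that a feasible member of the family is consistent. The original argument rotates and partitions the regressors, uses a Frisch–Waugh–Lovell theorem for oblique projections, and studies a contraction mapping. The proof given here reads the bias off the normal equations, using one norm inequality and Chebyshev's inequality. It adds no assumptions and gives sharper remainders. The same equations yield the variance, inference, and multi-period theorems of that paper.

## 1 Introduction

In most time series regressions, a shock to today's outcome moves tomorrow's regressors. Mikusheva and Sølvsten (2023), henceforth MS, showed that one period of such feedback can make ordinary least squares (OLS) inconsistent when the number of regressors $K$ is proportional to the sample size $T$. They also found a remedy, an instrumental variables (IV) estimator whose instrument combines the regressors with their leads.

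Both findings are contained in their Theorem 3, which I call the main theorem. Its first part is a bias formula for a family of IV estimators that includes OLS. Its second part shows that the member of the family with no asymptotic bias can be selected from the data.

The proof in MS rests on six auxiliary lemmas (their Lemmas 2–6 and 8). It rotates the regressors so that the contrast and the feedback involve only a few columns. It then partials out the other columns, using block inversion and several identities for oblique projections. After solving the reduced problem, it converts the answer back to the full design. The second part uses this machinery again, together with the Banach fixed point theorem.

This paper makes three simplifications. First, no reduced problem is needed. Feedback enters the normal equations through two scalars, and eliminating them gives the bias formula in its final form. Second, one norm inequality supplies the bounds on oblique projections. With it, the second part of the theorem comes down to counting ranks. Third, the inference results require no central limit theorem for quadratic forms.

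The shorter argument also gives more. The remainder in the bias formula is $O_p(T^{-1/2})$ in place of $o_p(1)$, with no restriction on $K/T$. The error in the estimated tuning parameter is at most $60/(T-1)$ in every sample where the regressors have full rank and $K<T/5$.

Two strands of literature are relevant. The first concerns feedback bias, which Nickell (1981) studied in panels and Bonhomme (2025) surveys. Mikusheva, Sølvsten, and Jing (2025) treat clustered data in which all controls are known to be strictly exogenous, so that they can be partialled out directly. The closest work is MS itself, which contains the only earlier proof of the main theorem that I know. The model, the estimators, and Theorems 1–7 below are theirs, apart from the sharper remainders. I also keep three of their ideas: conditioning on the exogenous part of the design, bounding linear and quadratic forms by their variances, and exploiting the low rank of the feedback. Theorem numbers and comparisons refer to their arXiv text; I have not examined the appendix of the journal version.

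The second strand is numerical linear algebra. Solving a low-rank perturbation of a linear system through a few auxiliary unknowns is the idea behind the Sherman–Morrison–Woodbury formula (Hager, 1989). The norm inequality comes from the orthogonality argument of Céa (1964). It is related to the classical fact that linear fractional transformations preserve contractions (Redheffer, 1960). My contribution is to apply these ideas to the present problem.

Section 2 sets up the model and records the results for OLS. Section 3 states the main theorem and explains the argument. Sections 4 and 5 cover inference and longer feedback. Appendix A contains the proofs. A reader interested only in the main theorem can stop after the proof of Theorem 3.

**Notation:** The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices, and $\|\cdot\|_F$ is the Frobenius norm. Rank and trace are $\operatorname{rk}$ and $\operatorname{tr}$, and $I=I_T$. The positive constants $c<1$ and $C$ are free of $T$ and may change from line to line.

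## 2 Inconsistency of OLS

### 2.1 Model and assumptions

The data satisfy $y=X\beta+\varepsilon$, where $X$ is $T\times K$ with rows $x_t'$ and $\varepsilon=(\varepsilon_1,\dots,\varepsilon_T)'$. The target is $r'\beta$. Let $u=(\varepsilon_0,\dots,\varepsilon_{T-1})'$ collect the lagged errors. Every part of the model may change with $T$.

**Assumption 1.**

(i) $X=\tilde X+u\alpha'$, where $\tilde X$ has rows $\tilde x_t'$ and rank $K$.

(ii) Given $\tilde X$, the errors $\varepsilon_0,\dots,\varepsilon_T$ are i.i.d. with mean zero, variance $\sigma^2\in(c,C)$, and fourth moment below $C$.

(iii) The vectors $\alpha$ and $r$ are non-random, and both $\alpha'(\tilde X'\tilde X/T)^{-1}\alpha$ and $r'(\tilde X'\tilde X/T)^{-1}r$ are $O_p(1)$.

(iv) $K/T<1-c$.

This is Assumption 1 of MS. The appendix shows that it gives $\operatorname{rk}(X)=K$ with probability tending to one. Estimators may be defined arbitrarily outside that event.

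### 2.2 Parameter and variance estimators

Let $M=I-X(X'X)^{-1}X'$, and define $\tilde M$ in the same way from $\tilde X$. Put $\bar S=\tilde X'\tilde X+\sigma^2(T-K)\alpha\alpha'$ and $\hat\sigma^2=y'My/(T-K)$.

**Theorem 1.** *Under Assumption 1,*
$$
r'\hat\beta^{\rm OLS}-r'\beta=\sigma^2r'\bar S^{-1}\alpha\sum_{t=2}^T\tilde M_{t,t-1}+O_p(T^{-1/2}).
$$

**Theorem 2.** *Under Assumption 1,*
$$
\frac{\hat\sigma^2}{\sigma^2}=1-\frac{\sigma^2\alpha'\bar S^{-1}\alpha}{T-K}\Big(\sum_{t=2}^T\tilde M_{t,t-1}\Big)^2+O_p(T^{-1/2}).
$$

The sum can be of order $K$ when the regressors are autocorrelated, so neither bias need vanish. Both theorems are special cases of results in the next section.

## 3 A consistent IV estimator

### 3.1 The idea of the proof

Let $D$ be the $T\times T$ matrix with $D_{t,t-1}=1$ and zeros elsewhere. For a $T\times T$ matrix $\Gamma$ with $\|\Gamma\|<1$, put $W=I-\Gamma$ and
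$$
\hat\beta^{\rm IV}(\Gamma)=(X'WX)^{-1}X'Wy,\qquad M_\Gamma=I-X(X'WX)^{-1}X'W,\qquad N_\Gamma=WM_\Gamma .
$$
Define $\tilde M_\Gamma$ and $\tilde N_\Gamma$ in the same way from $\tilde X$. MS remove the bias by choosing $\Gamma$ so that
$$
\operatorname{tr}(D'\tilde N_\Gamma)=0. \tag{1}
$$
Since $\tilde X$ is unobserved, their feasible estimator instead solves
$$
\operatorname{tr}(D'N_\Gamma)=0. \tag{2}
$$

To see where the bias formula comes from, let $\delta=\hat\beta^{\rm IV}(\Gamma)-\beta$ and let $e$ be the residual. Feedback enters the normal equations $X'We=0$ only through $b=\alpha'\delta$ and $\lambda=u'We$. Apart from terms that have a negligible effect on $r'\delta$, those equations say that
$$
\tilde X'W\tilde X\,\delta\approx\alpha\lambda,\qquad \lambda\approx u'\tilde N_\Gamma\varepsilon-(u'\tilde N_\Gamma u)\,b .
$$
Replacing the two quadratic forms by their means and substituting for $\lambda$ and $b$ gives the formula. No random $K\times K$ matrix has to concentrate. Equations (7) and (8) in the appendix are the exact versions of these relations.

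### 3.2 Consistency of the estimator

The following lemma applies to both $X$ and $\tilde X$.

**Lemma 1.** *Let $X$ be any $T\times K$ matrix of rank $K<T/5$, and let $g(\gamma)=\operatorname{tr}(D'N_{\gamma D})$. Then $g$ has exactly one root in $[-\frac12,\frac12]$, and its absolute value is at most $\frac{3K}{2(T-1)}$. On that interval,*
$$
|g(\gamma_1)-g(\gamma_2)|\ge\frac{T-1}{15}\,|\gamma_1-\gamma_2| .
$$

As in MS, let $\Gamma_0=\gamma_0D$ and $\hat\Gamma=\hat\gamma D$ be the solutions of (1) and (2) with $\gamma_0,\hat\gamma\in[-\frac12,\frac12]$.

**Theorem 3 (Main theorem).** *Let Assumption 1(i)–(iii) hold.*

*(i) For $\tilde X$-measurable $\Gamma$ with $\|\Gamma\|<1-c$,*
$$
r'\hat\beta^{\rm IV}(\Gamma)-r'\beta=\sigma^2r'\bar S_\Gamma^{-1}\alpha\,\operatorname{tr}(D'\tilde N_\Gamma)+O_p(T^{-1/2}),
$$
*where $\bar S_\Gamma=\tilde X'(I-\Gamma)\tilde X+\sigma^2\operatorname{tr}(\tilde N_\Gamma)\alpha\alpha'$. In particular, the estimator is $\sqrt T$-consistent if $\Gamma$ solves (1).*

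*(ii) Let $K<T/5$. Then $|\hat\gamma-\gamma_0|\le60/(T-1)$ whenever $\operatorname{rk}(X)=K$, and*
$$
r'\hat\beta^{\rm IV}(\hat\Gamma)-r'\hat\beta^{\rm IV}(\Gamma_0)=O_p(T^{-1}).
$$

### 3.3 Consistency of the variance estimator

MS estimate the error variance by $\hat\sigma^2(\Gamma)=y'N_\Gamma y/\operatorname{tr}(\tilde N_\Gamma)$.

**Theorem 4.** *Under Assumption 1, for $\tilde X$-measurable $\Gamma$ with $\|\Gamma\|<1-c$,*
$$
\frac{\hat\sigma^2(\Gamma)}{\sigma^2}=1-\frac{\sigma^2\alpha'\bar S_\Gamma^{-1}\alpha}{\operatorname{tr}(\tilde N_\Gamma)}\operatorname{tr}(D'\tilde N_\Gamma)\operatorname{tr}(D\tilde N_\Gamma)+O_p(T^{-1/2}).
$$
*In particular, $\hat\sigma^2(\Gamma)$ is consistent if $\Gamma$ solves (1).*

By (10) below, the observable $\operatorname{tr}(N_\Gamma)$ is within $4$ of $\operatorname{tr}(\tilde N_\Gamma)$. Either can serve as the denominator of $\hat\sigma^2(\Gamma)$.

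## 4 Inference

Take $r\ne0$ and define
$$
\hat w(\Gamma)'=r'(X'WX)^{-1}X'W,\qquad \hat\Sigma_T(\Gamma)=\hat\sigma^2(\Gamma)\,\|\hat w(\Gamma)\|^2 .
$$

### 4.1 Inference when $K/T\to0$

**Theorem 5.** *If Assumption 1 holds and $\max_t\|(\tilde X'\tilde X)^{-1/2}\tilde x_t\|=o_p(1)$, then*
$$
\frac{r'\hat\beta^{\rm IV}(\hat\Gamma)-r'\beta}{\hat\Sigma_T(\hat\Gamma)^{1/2}}\Rightarrow\mathcal N(0,1).
$$

In this regime the estimation error is close to $r'\bar S_{\Gamma_0}^{-1}\sum_tx_t\varepsilon_t$, which is a sum of martingale differences.

### 4.2 Inference with Gaussian errors

**Theorem 6.** *Let Assumption 1 hold with errors that are Gaussian given $\tilde X$. Let $\Gamma$ be an $\tilde X$-measurable solution of (1) with $\|\Gamma\|<1-c$. Put $B=D'\tilde N_\Gamma$ and $\psi=|\operatorname{tr}(B^2)|/\operatorname{tr}(B'B)$. There is an $\tilde X$-measurable $\Sigma_T$ such that*
$$
\frac{r'\hat\beta^{\rm IV}(\Gamma)-r'\beta}{\Sigma_T^{1/2}}\Rightarrow\mathcal N(0,1)
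\qquad\text{and}\qquad
\Pr\{\Sigma_T\le(1+\psi)\hat\Sigma_T(\Gamma)\}\to1 .
$$

## 5 Extension to multiple periods

Write $u_\ell=(\varepsilon_{1-\ell},\dots,\varepsilon_{T-\ell})'$, so that $u_0=\varepsilon$ and $u_1=u$.

**Assumption 2.** For a fixed $L$, $X=\tilde X+\sum_{\ell=1}^Lu_\ell\alpha_\ell'$ with $\operatorname{rk}(\tilde X)=K$. Assumption 1(ii) holds for $\varepsilon_{1-L},\dots,\varepsilon_T$, and Assumption 1(iii) holds for $r$ and each $\alpha_\ell$.

**Theorem 7.** *Under Assumption 2, for $\tilde X$-measurable $\Gamma$ with $\|\Gamma\|<1-c$,*
$$
r'\hat\beta^{\rm IV}(\Gamma)-r'\beta=\sigma^2\sum_{\ell=1}^Lr'\bar S_\Gamma^{-1}\alpha_\ell\operatorname{tr}[(D')^\ell\tilde N_\Gamma]+O_p(T^{-1/2}),
$$
*where now $\bar S_\Gamma=\tilde X'(I-\Gamma)\tilde X+\sigma^2\sum_{j,\ell=1}^L\alpha_j\alpha_\ell'\operatorname{tr}[(D')^j\tilde N_\Gamma D^\ell]$.*

The proof is that of Theorem 3(i), with $b$ and $\lambda$ read as vectors of length $L$.

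## Appendix A: Proofs

**Conventions.** Let $G=(\tilde X'\tilde X/T)^{-1/2}$. Replacing $(X,\tilde X,\beta,\alpha,r)$ by $(XG,\tilde XG,G^{-1}\beta,G\alpha,Gr)$ changes none of the conclusions, so take $\tilde X'\tilde X=TI_K$. Assumption 1(iii) then bounds $\|\alpha\|+\|r\|$ by a constant outside an $\tilde X$-measurable event of arbitrarily small probability. It therefore suffices to argue conditionally, along an arbitrary sequence of designs obeying such a bound. From here on $\tilde X,\Gamma,\sigma^2,\alpha,r$ are non-random, and $\|\alpha\|+\|r\|\le C$.

Two elementary facts are used without comment. First, $|\operatorname{tr}A|\le\operatorname{rk}(A)\|A\|$. Second, if $m>0$ and $d'Ad\ge m\|d\|^2$ for all $d$, then $A$ is invertible and $\|A^{-1}\|\le1/m$.

### A.1 Auxiliary lemmas

**Lemma 2.** *Let $X$ be any $T\times K$ matrix of rank $K$, and let $\|\Gamma\|\le\rho<1$. Then $X'WX$ is invertible, $N_\Gamma X=0$, $X'N_\Gamma=0$, and for all $v$,*
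$$
\|I-N_\Gamma\|\le1,\qquad \|M_\Gamma\|^2\le\frac1{1-\rho^2},\qquad v'N_\Gamma v\ge(1-\rho)\,v'Mv\ge0 .
$$

*Proof.* Invertibility follows from $v'Wv\ge(1-\rho)\|v\|^2$, and the two products vanish by definition. Let $e=M_\Gamma v$, so that $N_\Gamma v=We$. The vector $v-e$ lies in the column space of $X$, which is orthogonal to $We$. Thus $v'We=e'We$, and
$$
\|v-We\|^2-\|v\|^2=\|e-We\|^2-\|e\|^2=\|\Gamma e\|^2-\|e\|^2\le-(1-\rho^2)\|e\|^2 .
$$
This gives both norm bounds. Finally, $v'N_\Gamma v=e'We\ge(1-\rho)\|e\|^2$, and $\|e\|\ge\|Me\|=\|Mv\|$. ∎

The next lemma is standard and corresponds to Lemma 6 of MS.

**Lemma 3.** *For a non-random vector $v$ and matrix $A$, one has $v'u_\ell=O_p(\|v\|)$ and $u_j'Au_\ell-\mathbb E[u_j'Au_\ell]=O_p(\|A\|_F)$.*

*Proof.* The linear form has mean zero and variance $\sigma^2\|v\|^2$. Write the quadratic form as $\sum_{s,t}\bar A_{st}\varepsilon_s\varepsilon_t$, where $\bar A$ is $A$ padded with zeros. After centering it equals
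$$
\sum_t\bar A_{tt}(\varepsilon_t^2-\sigma^2)+\sum_{s<t}(\bar A_{st}+\bar A_{ts})\varepsilon_s\varepsilon_t .
$$
The summands are uncorrelated, so the variance is at most $C\|A\|_F^2$. Apply Chebyshev's inequality. ∎

### A.2 Proofs of the results in the main text

**Proof of Lemma 1.** Let $|\gamma|\le\frac12$. The matrix $N_{\gamma D}-(I-\gamma D)$ has rank at most $K$, and norm at most $\frac32$ by Lemma 2. Since $\operatorname{tr}D'=0$ and $\operatorname{tr}(D'D)=T-1\ge5K$,
$$
|g(\gamma)+\gamma(T-1)|\le\tfrac32K<\tfrac12(T-1).
$$
So the continuous function $g$ changes sign on $[-\frac12,\frac12]$, and any root there obeys the stated bound.

Now let $\Gamma_i=\gamma_iD$. The definitions give $M_{\Gamma_1'}'(I-\Gamma_1)=N_{\Gamma_1}$. Also, $N_{\Gamma_1}X=0$ gives $N_{\Gamma_1}M_{\Gamma_2}=N_{\Gamma_1}$, and $X'N_{\Gamma_2}=0$ gives $M_{\Gamma_1'}'N_{\Gamma_2}=N_{\Gamma_2}$. Hence
$$
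N_{\Gamma_1}-N_{\Gamma_2}=(\gamma_2-\gamma_1)\,M_{\Gamma_1'}'DM_{\Gamma_2}. \tag{3}
$$
The matrix $M_{\Gamma_1'}'DM_{\Gamma_2}-D$ has rank at most $2K$, and norm at most $\frac43+1$ by Lemma 2. For $\gamma_1\ne\gamma_2$, therefore,
$$
\frac{g(\gamma_1)-g(\gamma_2)}{\gamma_2-\gamma_1}\ge T-1-\frac{14}3K\ge\frac{T-1}{15}.
$$
This also shows that the root is unique. ∎

**Proof of Theorem 3(i).** Write
$$
S=\tilde X'W\tilde X,\qquad \tilde N=\tilde N_\Gamma=W-W\tilde XS^{-1}\tilde X'W,\qquad h=\sigma^2\operatorname{tr}(D'\tilde N),\qquad H=\sigma^2\operatorname{tr}\tilde N .
$$
Lemma 2 gives $\|\tilde N\|_F\le2\sqrt T$ and $H\ge0$. Since $d'Sd\ge cT\|d\|^2$, both $S$ and $\bar S_\Gamma=S+\alpha H\alpha'$ have inverses of norm $O(1/T)$. Put $q'=r'\bar S_\Gamma^{-1}$, so that $\|q\|=O(1/T)$. As $\mathbb E[\varepsilon u']=\sigma^2D'$, Lemma 3 gives
$$
u'\tilde N\varepsilon=h+O_p(\sqrt T),\qquad u'\tilde Nu=H+O_p(\sqrt T), \tag{4}
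$$
$$
q'\tilde X'Wv=O_p(T^{-1/2}),\qquad v'W\tilde XS^{-1}\alpha=O_p(T^{-1/2})\qquad\text{for }v\in\{\varepsilon,u\}. \tag{5}
$$

*Step 1: a crude bound.* Let $R=[r,\alpha]$. For every $d\in\mathbb R^K$,
$$
R'd=T^{-1}R'\tilde X'Xd-(T^{-1}R'\tilde X'u)\,\alpha'd .
$$
By Lemma 3, $\|T^{-1}R'\tilde X'u\|\le\frac12$ with probability tending to one. Since $\|\alpha'd\|\le\|R'd\|$, on that event
$$
\|R'd\|\le CT^{-1/2}\|Xd\|\qquad\text{for all }d. \tag{6}
$$
In particular, $Xd=0$ forces $\alpha'd=0$ and then $\tilde Xd=0$. So $X$ has rank $K$.

Define
$$
\delta=(X'WX)^{-1}X'W\varepsilon,\qquad e=\varepsilon-X\delta,\qquad b=\alpha'\delta,\qquad \lambda=u'We .
$$
By Lemma 2, $\|e\|$ and $\|X\delta\|$ are at most $C\|\varepsilon\|=O_p(\sqrt T)$. Thus $\lambda=O_p(T)$, and $b=O_p(1)$ by (6).

*Step 2: the normal equations.* The equations $X'We=0$ say that $\tilde X'We=-\alpha\lambda$. Inserting $e=\varepsilon-ub-\tilde X\delta$ gives
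$$
S\delta=\alpha\lambda+\tilde X'W(\varepsilon-ub). \tag{7}
$$
Applying $W=\tilde N+W\tilde XS^{-1}\tilde X'W$ to $e$, and using $\tilde N\tilde X=0$, gives
$$
We=\tilde N(\varepsilon-ub)-W\tilde XS^{-1}\alpha\lambda. \tag{8}
$$
Multiply (8) by $u'$. By (4), (5), and Step 1, the result is $\lambda+Hb=h+O_p(\sqrt T)$. Now add $\alpha Hb$ to both sides of (7) and multiply by $q'$:
$$
r'\delta=q'\alpha(\lambda+Hb)+q'\tilde X'W(\varepsilon-ub)=q'\alpha h+O_p(T^{-1/2}). \tag{9}
$$
This is the claim. ∎

**Proof of Theorem 3(ii).** Suppose $\operatorname{rk}(X)=K$, and take any $\Gamma$ with $\|\Gamma\|<1$. For $v\in\mathbb R^T$, let $d=S^{-1}\tilde X'Wv$. Suppose $v$ satisfies the two linear restrictions $\alpha'd=0$ and $u'\tilde N_\Gamma v=0$. Then $W(v-Xd)=\tilde N_\Gamma v$ and $X'\tilde N_\Gamma v=0$. So $d$ also solves the normal equations for $X$, and $N_\Gamma v=\tilde N_\Gamma v$. Together with Lemma 2, this shows that
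$$
\operatorname{rk}(N_\Gamma-\tilde N_\Gamma)\le2,\qquad\|N_\Gamma-\tilde N_\Gamma\|\le2. \tag{10}
$$
Lemma 1 and equations (1) and (2) now give the first claim:
$$
\tfrac{T-1}{15}\,|\hat\gamma-\gamma_0|\le|g(\gamma_0)|=\big|\operatorname{tr}[D'(N_{\Gamma_0}-\tilde N_{\Gamma_0})]\big|\le4 .
$$

Next let $\Delta=\hat\beta^{\rm IV}(\hat\Gamma)-\hat\beta^{\rm IV}(\Gamma_0)$ and $e=M_{\Gamma_0}\varepsilon$. Subtracting the two sets of normal equations gives
$$
X'(I-\hat\Gamma)X\Delta=(\gamma_0-\hat\gamma)X'De .
$$
Multiplying by $\Delta'$ yields $\frac12\|X\Delta\|\le|\hat\gamma-\gamma_0|\,\|e\|$. By (6),
$$
|r'\Delta|\le CT^{-3/2}\|\varepsilon\|=O_p(T^{-1}). \tag{11}
$$
This completes the proof of the main theorem. ∎

**Proof of Theorem 7.** Read $\alpha$ as $[\alpha_1,\dots,\alpha_L]$ and $u$ as $[u_1,\dots,u_L]$, so that again $X=\tilde X+u\alpha'$. Define the vector $h$ and the matrix $H$ by
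$$
h_j=\sigma^2\operatorname{tr}[(D')^j\tilde N],\qquad H_{j\ell}=\sigma^2\operatorname{tr}[(D')^j\tilde ND^\ell].
$$
For $z\in\mathbb R^L$ and $v=\sum_\ell z_\ell D^\ell\varepsilon$, Lemma 2 gives $z'Hz=\mathbb E[v'\tilde Nv]\ge0$. The vectors $u_\ell$ and $D^\ell\varepsilon$ differ only in their first $\ell$ entries, so $\|u_\ell-D^\ell\varepsilon\|=O_p(1)$. Lemma 3 then gives (4). The proof of Theorem 3(i) uses no other property of $h$ and $H$, and its products are ordered so that they remain valid for matrices. ∎

**Proof of Theorem 4.** Lemma 2 gives $y'N_\Gamma y=\varepsilon'We$. Multiply (8) by $\varepsilon'$ and use Lemma 3, (5), and Step 1:
$$
\varepsilon'We=\sigma^2\operatorname{tr}\tilde N-\sigma^2\operatorname{tr}(D\tilde N)\,b+O_p(\sqrt T).
$$
Here $|\operatorname{tr}(D\tilde N)|\le2T$, and Theorem 3(i) with $r=\alpha$ gives $b=\alpha'\bar S_\Gamma^{-1}\alpha h+O_p(T^{-1/2})$. Divide by $\sigma^2\operatorname{tr}\tilde N$, which is at least $cT$ by Lemma 2 and Assumption 1(ii) and (iv). ∎

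**Proof of Theorems 1 and 2.** Set $\Gamma=0$ in Theorems 3(i) and 4. Then $\tilde N=\tilde M$, which is symmetric with trace $T-K$. ∎

The two inference theorems share the following refinement of (9). Rescaling $r$ affects neither theorem, so let $\|r\|=1$.

**Lemma 4.** *In the setting of Theorem 3(i), let $\Gamma$ solve (1). Put $a=W'\tilde Xq$, $\kappa=q'\alpha$, and $w=a+\kappa\tilde N'u$. Then $c\le T\|a\|^2\le C$, $\kappa=O(1/T)$, and*
$$
r'\delta=w'\varepsilon+O_p(T^{-1}),\qquad\|\hat w(\Gamma)-w\|=O_p(T^{-1}).
$$

*Proof.* Since $\|\bar S_\Gamma\|\le CT$, one has $c/T\le\|q\|\le C/T$. This gives the bounds on $a$ and $\kappa$. Let
$$
\eta=u'W\tilde XS^{-1}\alpha,\qquad \xi=a'u+\kappa(u'\tilde Nu-H).
$$
Both are $O_p(T^{-1/2})$ by (4) and (5). Equation (8) gives $\lambda=u'\tilde N(\varepsilon-ub)-\eta\lambda$, so the first equality in (9) becomes
$$
r'\delta=w'\varepsilon-\xi b-\kappa\eta\lambda. \tag{12}
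$$
As $h=0$, Theorem 3(i) with $r=\alpha$ gives $b=O_p(T^{-1/2})$. Then $\lambda=-Hb+O_p(\sqrt T)=O_p(\sqrt T)$, and the first expansion follows.

Identity (12) is algebraic. It remains true when $X$ and $u$ are held fixed and $\varepsilon$ is replaced by any unit vector $v$, with $\delta,e,b,\lambda$ redefined accordingly. Its left side is then $\hat w(\Gamma)'v$. Step 1 gives $|b|\le CT^{-1/2}$ and $|\lambda|\le C\|u\|$ for all such $v$ at once. Taking the supremum over $v$ proves the second expansion. ∎

**Proof of Theorem 5.** By discarding designs of vanishing probability, assume that $m_T=\max_t\|\tilde x_t\|^2/T\to0$. Then $K/T\le m_T\to0$, and $\gamma_0\to0$ by Lemma 1.

First replace $\hat\Gamma$ by $\Gamma_0$. The inequality in (11) holds with any vector in place of $\varepsilon$, so $\|\hat w(\hat\Gamma)-\hat w(\Gamma_0)\|=O_p(T^{-3/2})$. By (3), both $N_{\hat\Gamma}-N_{\Gamma_0}$ and $\tilde N_{\hat\Gamma}-\tilde N_{\Gamma_0}$ have norm $O_p(1/T)$. Since $y'N_\Gamma y=\varepsilon'N_\Gamma\varepsilon$, Theorem 4 gives $\hat\sigma^2(\hat\Gamma)=\sigma^2+o_p(1)$.

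Now apply Lemma 4 with $\Gamma=\Gamma_0$. The matrix $\tilde N-W$ has rank at most $K$ and norm at most $\frac32$. Therefore
$$
\|\tilde N-I\|_F\le\tfrac32\sqrt K+|\gamma_0|\sqrt T=o(\sqrt T).
$$
Consider
$$
(w-Xq)'=-\gamma_0q'\tilde X'D+\kappa u'(\tilde N-I).
$$
Its expected squared norm is $o(1/T)$. Its product with $\varepsilon$ has mean zero by (1), and is $o_p(T^{-1/2})$ by Lemma 3. The statistic in the theorem thus equals
$$
\frac{\sum_tq'x_t\varepsilon_t+o_p(T^{-1/2})}{(\sigma+o_p(1))\,\big(\|Xq\|+o_p(T^{-1/2})\big)} .
$$

Let $s^2=\mathbb E\|Xq\|^2=T\|q\|^2+T\sigma^2\kappa^2\ge c/T$. Lemma 3 gives $\|Xq\|^2=s^2+O_p(T^{-3/2})$. The variables $\zeta_t=q'x_t\varepsilon_t/(\sigma s)$ are martingale differences for the filtration $\mathcal F_t$ generated by $\varepsilon_0,\dots,\varepsilon_t$. They satisfy
$$
\sum_t\mathbb E[\zeta_t^2\mid\mathcal F_{t-1}]=\frac{\|Xq\|^2}{s^2}\xrightarrow{p}1,
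$$
$$
\sum_t\mathbb E\zeta_t^4\le CT^2\sum_t\{(q'\tilde x_t)^4+\kappa^4\}\le C(m_T+T^{-1})\to0 .
$$
For a martingale difference array, these two conditions imply $\sum_t\zeta_t\Rightarrow\mathcal N(0,1)$. This is the martingale central limit theorem (Billingsley, 1995, Theorem 35.12), with the Lindeberg condition implied by the fourth moments. ∎

**Proof of Theorem 6.** Since $\|u-D\varepsilon\|=|\varepsilon_0|$ and $(u-D\varepsilon)'\tilde N\varepsilon=O_p(1)$, both expansions in Lemma 4 hold with $w$ replaced by $a+\kappa B'\varepsilon$. Hence $r'\delta=Q+O_p(1/T)$, where $Q=a'\varepsilon+\kappa\varepsilon'B\varepsilon$. Equation (1) says that $\operatorname{tr}B=0$, so $Q$ has mean zero. Its variance is
$$
V=\sigma^2\|a\|^2+\tfrac12\sigma^4\kappa^2\|B+B'\|_F^2\ge c/T .
$$

In an orthonormal eigenbasis of $B+B'$,
$$
Q/\sqrt V=\sum_t\{\nu_tz_t+\mu_t(z_t^2-1)\},
$$
where the $z_t$ are independent standard normal, $\sum_t(\nu_t^2+2\mu_t^2)=1$, and $\max_t|\mu_t|=O(T^{-1/2})$. For fixed $\theta$ and large $T$, the log moment generating function of this sum is
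$$
\sum_t\Big\{\frac{\theta^2\nu_t^2}{2(1-2\theta\mu_t)}-\frac12\log(1-2\theta\mu_t)-\theta\mu_t\Big\}=\frac{\theta^2}2+O(T^{-1/2}).
$$
Therefore $r'\delta/\sqrt V\Rightarrow\mathcal N(0,1)$.

Finally, let $V_0=\sigma^2\|a\|^2+\sigma^4\kappa^2\operatorname{tr}(B'B)\ge c/T$. Then
$$
V=V_0+\sigma^4\kappa^2\operatorname{tr}(B^2)\le(1+\psi)V_0 .
$$
Lemma 3 gives $\sigma^2\|a+\kappa B'\varepsilon\|^2=V_0+O_p(T^{-3/2})$. With Lemma 4 and Theorem 4, this yields $\hat\Sigma_T(\Gamma)=V_0\{1+O_p(T^{-1/2})\}$. Both conclusions follow with $\Sigma_T=(1-T^{-1/4})V$. ∎
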